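# Sparse Two-Sample Covariance Testing and Support Recovery Are Equivalent to Prediction in Well-Conditioned Gaussian Models

Claude

*Autonomous unpublished manuscript*

Suppose that the covariance matrices of two $p$-variate Gaussian populations differ in $s$ randomly placed off-diagonal entries of order $\sqrt{\log p/n}$. Their pooled covariance matrix is known only to lie in some class of well-conditioned matrices. This article characterizes, for every such class and with sharp constants, how small a difference can be found. We assume comparable sample sizes $n_1+n_2=n$, sparsity $s=p^{r+o(1)}$ with $r<1/2$, and $s^2(\log p)^5=o(n)$. Suppose that after training on $(1-\varepsilon)n$ observations, almost every variable $i$ can be linearly predicted from the others with mean squared error $\rho_i$. Then a maximum test on cross-fitted residuals detects entries above $(2-\sqrt{2r})\{\rho_i\rho_j(n_1^{-1}+n_2^{-1})\log p\}^{1/2}$. With the constant $\sqrt{4-2r}$, almost all changed entries and rows are recovered. Conversely, if these prediction errors cannot be reached with $(1+\varepsilon)n$ observations, then no procedure attains any of these boundaries. The covariance matrix need not be sparse, structured, or consistently estimable.

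KEY WORDS: Complete class; Cross-fitting; Detection boundary; Gene selection; Nuisance parameter; Sparsity.

## 1. INTRODUCTION

Two populations often share most of their dependence structure and differ in a few covariances. Tests built on the Frobenius norm (Schott 2007; Li and Chen 2012) have little power in this situation. Cai, Liu, and Xia (2013) therefore used the largest standardized entry of the difference of the sample covariance matrices. They treated three problems: testing $H_0:\Sigma_1=\Sigma_2$, recovering the support of $\Sigma_1-\Sigma_2$, and selecting the rows, or genes, that have changed. They showed that the rate $\sqrt{\log p/n}$ is optimal by perturbing the identity matrix.

Chang et al. (2017) calibrated the same statistic under general dependence. Chen, Guo, and Qiu (2019) combined its entries by multi-level thresholding and obtained a detection boundary of the type found by Ingster (1997) and Donoho and Jin (2004). In these articles, a change in the $(i,j)$ entry is measured against the marginal variability of variables $i$ and $j$.

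Dependence can make the problem easier, because the other variables explain part of that variability. Hall and Jin (2010) and Cai, Liu, and Xia (2014) exploited this for sparse means. Xia, Cai, and Cai (2015) compared two precision matrices through covariances of regression residuals. Shu and Zhu (2026) transformed both samples before a quadratic covariance test. In each case the transformation is known or is consistently estimated. Without consistency, optimality results are available for mean problems within particular families, such as shrinkage detectors (Robinson, Malinas, and Hero 2021) and quadratic forms (Wang 2026).

This leaves a basic question. When the shared covariance matrix can be learned only in part, what is the smallest sparse difference that any procedure can find?

We answer it for Gaussian data, randomly placed differences with $s=p^{r+o(1)}$ entries, $r<1/2$ and $s^2(\log p)^5=o(n)$, and an arbitrary class of well-conditioned covariance matrices. The class matters only through the errors $\rho_i$ with which each variable can be predicted out of sample from the others. With $m=n_1n_2/n$, the boundaries are

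$$
c_1\sqrt{\frac{\rho_i\rho_j\log p}{m}}\quad\text{for testing},\qquad
c_2\sqrt{\frac{\rho_i\rho_j\log p}{m}}\quad\text{for support recovery and row selection},
$$

where

$$c_1=2-\sqrt{2r},\qquad c_2=\sqrt{4-2r}.$$

The upper and lower bounds match up to a factor $1\pm\varepsilon$ in the training sample size. The numbers $\rho_i$ may depend on the unknown matrix in any way, so the result is stronger than a minimax statement. Any boundary of this form that some test attains is also attained by a maximum test on residuals, simultaneously over the class, with an arbitrarily small proportion of extra data.

The main work is the converse, which must handle an arbitrary prior on the covariance matrix. We show that the score for one entry is the sum of a product of two learned residuals and a remainder that is almost orthogonal to every function of the pooled data. The argument draws on the use of small side information to control posterior overlaps (Lelarge and Miolane 2019; Barbier 2021), on exponential weighting (Catoni 2004), and on the truncated second moment method of Ingster (1997).

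Section 2 defines the test. Section 3 gives its power, the converse, and three examples. Section 4 treats support recovery and row selection. Section 5 discusses the limits of the results, and Section 6 contains the proofs.

## 2. THE TESTING PROCEDURE

We observe independent samples of sizes $n_1$ and $n_2$ from $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$. Unknown means can be removed by a Helmert transformation, at the cost of one observation per sample. Put

$$\lambda=n_1/n,\quad v=\lambda(1-\lambda),\quad m=nv,\quad \Sigma=\lambda\Sigma_1+(1-\lambda)\Sigma_2,\quad \Delta=\Sigma_1-\Sigma_2 .$$

Write $\Sigma=(\sigma_{ij})$ and $\Omega=\Sigma^{-1}=(\omega_{ij})$, and fix a constant $\kappa>1$.

A *predictor* is a $p\times p$ matrix $W=(w_1,\dots,w_p)$ with unit diagonal and spectral norm $\|W\|_2\le\kappa^2$. Thus $w_i'z$ is the residual of a linear prediction of $z_i$ from the other coordinates. Its mean squared error on a new observation is $w_i'\Sigma w_i$. A *learner* is a possibly randomized map from a sample to a predictor.

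Fix a learner and an integer $K\geq2$, and let $N_0=K\lfloor(n-n^{2/3})/K\rfloor$. Draw independent labels

$$
d_k=\begin{cases}(1-\lambda)/\sqrt v&\text{with probability }\lambda,\\ -\lambda/\sqrt v&\text{with probability }1-\lambda,\end{cases}\qquad k\le N_0. \tag{1}
$$

They have mean zero and variance one. Let $Z_k$ be the next unused observation of the first sample if $d_k>0$, and of the second sample otherwise. If a sample runs out, accept $H_0$. This event has probability tending to zero.

Split the indices into $K$ equal folds. For fold $b$, let $W^b$ be the output of the learner on the observations outside the fold, without their labels. For $k$ in fold $b$, set $a_{kij}=(w_i^{b\prime}Z_k)(w_j^{b\prime}Z_k)$, and define

$$
T_{ij}=\frac{\sum_kd_ka_{kij}}{(\sum_ka_{kij}^2)^{1/2}},\qquad
\Phi_\alpha=1\Big\{\max_{i<j}|T_{ij}|>q_\alpha\Big\}.
$$

Here $q_\alpha$ is the $1-\alpha$ quantile of the maximum when the labels are redrawn from (1) and the $a_{kij}$ are held fixed.

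When the two populations are identical, labels and observations would be independent if the samples never ran out. Hence $\Phi_\alpha$ has level $\alpha$ for every sample size and every learner.

With $W^b=I$, the statistic is a version of that of Cai, Liu, and Xia (2013). Residual products were used by Xia, Cai, and Cai (2015), and cross-fitting is standard (Chernozhukov et al. 2018). Our contribution is the proof that this family is optimal among all tests.

## 3. THEORETICAL ANALYSIS OF POWER

### 3.1 Definitions and Assumptions

All objects depend on $n$, and $p\to\infty$ as $n\to\infty$.

**(C1).** The pooled matrix $\Sigma$ belongs to a class $\mathcal C$ of matrices with eigenvalues in $[\kappa^{-1},\kappa]$. The class is otherwise arbitrary.

**(C2).** $n_1\asymp n_2$, $\ 1\le s=p^{r+o(1)}$ for some $0\le r<1/2$, and $s^2(\log p)^5=o(n)$.

For bounded $s$, (C2) allows $\log p=o(n^{1/5})$. This growth condition and the range $r<1/2$ also appear in Cai, Liu, and Xia (2013).

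A *profile* $\rho$ assigns numbers $\rho_1(\Sigma),\dots,\rho_p(\Sigma)$ to each $\Sigma\in\mathcal C$. They are at most $\kappa$ and are uniformly bounded away from zero.

**Definition 1.** A profile is *learnable from $N$ observations* if some learner $\hat W$, applied to $\lfloor N\rfloor$ independent $N(0,\Sigma)$ vectors, satisfies

$$
\sup_{\Sigma\in\mathcal C}\ \frac1p\sum_{i=1}^p\mathbb P\{\hat w_i'\Sigma\hat w_i>\rho_i(\Sigma)+\gamma\}\to0\qquad\text{for every }\gamma>0 .
$$

The profile $\sigma_{ii}$ is always learnable, and no prediction error is below $1/\omega_{ii}$.

We next define the alternatives. Let $E_{ij}=e_ie_j'+e_je_i'$, where the $e_i$ are the coordinate vectors. Take $\Sigma\in\mathcal C$, a set $A\subset\{1,\dots,p\}$, and a symmetric array $(\delta_{ij})$. Independently draw $s$ uniform pairs $(i_t,j_t)$ of distinct elements of $A$ and $s$ uniform signs $\varsigma_t$, and put

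$$\Delta=\sum_{t=1}^s\varsigma_t\,\delta_{i_tj_t}E_{i_tj_t}.$$

The pairs are disjoint with probability tending to one. Let $\mathcal U(c,\eta)$ be the set of the resulting joint laws of $\Delta$ and the data for which $|A|\ge\eta p$ and

$$
c\sqrt{\rho_i(\Sigma)\rho_j(\Sigma)}\ \le\ \delta_{ij}\sqrt{m/\log p}\ \le\ \eta^{-1}\qquad(i,j\in A).
$$

### 3.2 Power and Optimality

**Theorem 1.** Assume (C1) and (C2). Suppose that $\rho$ is learnable from $(1-\varepsilon)n$ observations for some $\varepsilon\in(0,1)$. Construct $\Phi_\alpha$ with the corresponding learner and $K>1/\varepsilon$. Then for all $\alpha\in(0,1)$, $c>c_1$ and $\eta>0$,

$$\inf_{\mathbb P\in\mathcal U(c,\eta)}\mathbb P(\Phi_\alpha=1)\to1 .$$

The next theorem is the main result. The tests in it may use full knowledge of $\mathcal C$, $\rho$ and $s$.

**Theorem 2.** Assume (C1) and (C2). Suppose that for some $\varepsilon>0$, $\rho$ is not learnable from $(1+\varepsilon)n$ observations. Then there are $c>c_1$, $\eta>0$ and a subsequence along which every test $\phi$ satisfies

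$$\inf_{\mathbb P\in\mathcal U(c,\eta)}\mathbb P(\phi=1)\ \le\ \sup_{\Sigma_1=\Sigma_2\in\mathcal C}\mathbb P(\phi=1)+o(1).$$

Together, the two theorems give an asymptotic complete class property.

**Corollary 1.** Assume (C1) and (C2). Suppose that some level-$\alpha$ tests $\phi$ satisfy $\liminf_n\inf_{\mathcal U(c,\eta)}\mathbb P(\phi=1)>\alpha$ for all $c>c_1$ and $\eta>0$. Then $\rho$ is learnable from $(1+\varepsilon)n$ observations for every $\varepsilon>0$. If both samples are enlarged by any fixed factor greater than one, then $\Phi_\alpha$, with a suitable learner and $K$ and the original $\lambda$, has power tending to one uniformly over the same alternatives.

### 3.3 Comparison with Other Tests

In the present range of sparsity, the boundary of Chen, Guo, and Qiu (2019) is $c_1\{(\sigma_{ii}\sigma_{jj}+\sigma_{ij}^2)\log p/m\}^{1/2}$. Under (C1), $\sigma_{ij}\to0$ for almost all pairs, so this corresponds to the profile $\sigma_{ii}$. A known $\Sigma$ gives the profile $1/\omega_{ii}$. The optimal profile can be either of these, or lie strictly between them.

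**Proposition 1.** Assume (C1).

(i) If an estimator based on $N$ observations satisfies $\sup_{\mathcal C}\mathbb E\|\hat\Omega-\Omega\|_F^2=o(p)$, then $1/\omega_{ii}$ is learnable from $N$ observations.

(ii) Let $\mathcal C$ consist of all matrices with a given spectrum, and let $p/n\to\infty$. For no constant $\theta\in(0,1)$ is $\theta\sigma_{ii}$ learnable from $2n$ observations.

(iii) Let $p=2k$, $k/n\to\varphi\in(0,\infty)$ and $a>0$, and let $\kappa$ be large enough. Let $\mathcal C$ consist of the covariance matrices of $(x,\Theta x+\xi)$. Here $x$ and $\xi$ are independent $N(0,I_k)$ vectors, the rows of $\Theta$ have norm at most $a$, and $\|\Theta\|_2\le3a$. Let $\rho^*$ be the positive solution of

$$\rho^*=1+\frac{a^2\varphi\rho^*}{a^2+\varphi\rho^*}.$$

Consider the profile equal to $1$ on the first $k$ coordinates and to a constant $\rho$ on the others. If $\rho>\rho^*$, it is learnable from $(1-\varepsilon)n$ observations for small $\varepsilon$. If $\rho<\rho^*$, it is not learnable from $(1+\varepsilon)n$ observations for small $\varepsilon$.

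In (ii), knowing the entire spectrum does not improve the marginal constant. In (iii), take $p=2n$ and $a^2=6$. For entries among the last $k$ variables, the marginal boundary is $7c_1\sqrt{\log p/m}$, and the boundary for known $\Sigma$ is $c_1\sqrt{\log p/m}$. The true boundary is $3c_1\sqrt{\log p/m}$, and ridge residuals attain it.

## 4. SUPPORT RECOVERY AND GENE SELECTION

### 4.1 Support Recovery

Let $\Psi=\{(i,j):i<j,\ \Delta_{ij}\ne0\}$. A change in one entry can affect the residuals of other variables, so we confirm each discovery with the marginal statistic. Let $T^0_{ij}$ denote $T_{ij}$ computed with $W^b=I$, and define

$$\hat\Psi(c')=\big\{(i,j):i<j,\ |T_{ij}|\ge c'\sqrt{\log p},\ |T^0_{ij}|\ge(\log p)^{1/4}\big\}.$$

**Theorem 3.** Under the assumptions of Theorem 1, let $c>c'>c_2$ and $\eta>0$. Then $|\hat\Psi(c')\,\triangle\,\Psi|/s\to0$ in probability, uniformly over $\mathcal U(c,\eta)$.

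For bounded $s$, this is exact recovery.

### 4.2 Selecting Rows

Let $F$ be the set of nonzero rows of $\Delta$. By Theorem 3, the endpoints of the pairs in $\hat\Psi(c')$ estimate $F$ with $o_P(s)$ errors. Finding rows is a weaker goal than finding entries, but it has the same boundary.

**Theorem 4.** Under the assumptions of Theorem 2, there are $c>c_2$, $\eta>0$ and a subsequence along which every estimator $\hat F$ with at most $s\log p$ elements satisfies

$$\inf_{\mathbb P\in\mathcal U(c,\eta)}\mathbb E|\hat F\cap F|=o(s).$$

In particular, support recovery is then impossible too. Thus, up to an arbitrarily small proportional change in sample size, attaining a profile in any one of prediction, testing, support recovery and row selection implies attaining it in the other three.

## 5. DISCUSSION

The results reduce the choice of a sparse covariance test to a regression problem on the pooled data. Prediction error can be assessed on held-out observations, and the level of the test does not depend on that choice being a good one.

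The gap between $(1-\varepsilon)n$ and $(1+\varepsilon)n$ leaves a case undecided only when the attainable prediction error jumps at the actual sample size. The learner supplied by Theorem 2 comes from a minimax argument and need not be computable in polynomial time.

The power results concern randomly placed off-diagonal entries. Entries placed adversarially on strongly dependent variables can cancel in the residuals. Normality and the eigenvalue bounds are used throughout the converse. We have not treated $r\ge1/2$ or $s\gtrsim\sqrt n$. For $r>1/2$, a statistic of higher criticism type would presumably have to replace the maximum.

## 6. PROOFS

Write $\ell=\log p$, $|\cdot|$ for the Euclidean norm, TV for total variation distance, and $\mathcal I$ for mutual information. The letter $C$ denotes constants that depend only on the fixed parameters. All statements are for large $n$. Treating $n\le p^2$ and $n>p^2$ separately, (C2) gives

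$$s^2\ell^3\log^2(np)=o(n),\qquad s^2\ell^C=o(p). \tag{2}$$

### 6.1 Technical Lemmas

The first lemma follows from Gaussian hypercontractivity and Theorem 3.1 of Kuchibhotla and Chakrabortty (2022).

**Lemma 1.** Let $\zeta_1,\dots,\zeta_N$ be independent copies of a polynomial of degree at most four in a Gaussian vector, with $\mathbb E\zeta_1^2\le\sigma^2$. For $x\ge1$,

$$\mathbb P\Big\{\Big|\sum_k(\zeta_k-\mathbb E\zeta_k)\Big|>C\sigma(\sqrt{Nx}+x^2)\Big\}\le2e^{-x}.$$

If the degree is at most two, then also $\mathbb P(|\zeta_1|>C\sigma x)\le2e^{-x}$.

In the *labelled model*, $d$ has law (1) and $Z\mid d\sim N(0,\Sigma+\sqrt v\,d\Delta)$. Put

$$h_\Delta(z)=\tfrac12\{z'\Omega\Delta\Omega z-\operatorname{tr}(\Omega\Delta)\}.$$

In the *linearized model*, $Z\sim N(0,\Sigma)$, and given $Z$ the label has density $1+d[\sqrt v\,h_\Delta(Z)]$ with respect to (1). The bracket denotes truncation at $\pm(2\max|d|)^{-1}$.

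**Lemma 2.** Suppose that the eigenvalues of $\Sigma$ lie in $[(2\kappa)^{-1},\kappa]$ and $\|\Delta\|_F\to0$. For $N$ independent observations, the two models are within total variation distance $C\sqrt N\|\Delta\|_F^2$.

*Proof.* Fix $d$, put $H=\sqrt v\,d\Delta$, and let $f$ be the density of $N(0,\Sigma+H)$ with respect to $N(0,\Sigma)$. Gaussian integration under $N(0,\Sigma)$ gives

$$\mathbb E(f-1-h_H)^2=\det\{I-(\Omega H)^2\}^{-1/2}-1-\tfrac12\operatorname{tr}\{(\Omega H)^2\}\le C\|\Delta\|_F^4 .$$

The mean squared error from truncation is at most $C\mathbb Eh_\Delta^4\le C\|\Delta\|_F^4$. The linearized density is at least $1/2$, so the squared Hellinger distance for one observation is at most $C\|\Delta\|_F^4$. This distance is subadditive over products. ∎

The next lemma is a weak form of reverse hypercontractivity (Borell 1982).

**Lemma 3.** Let $U$ be a Gaussian vector with covariance at most $\kappa I$, let $\xi$ be an independent standard Gaussian vector, and let $0<\tau\le1\le L$. Suppose that a randomized procedure applied to $U+\sqrt\tau\xi$ succeeds with probability at least $e^{-L}$. Run it $\lceil\exp(C_0L/\tau)\rceil$ times with the same $U$, using fresh noise and randomization each time, where $C_0=C_0(\kappa)$. Then some run succeeds with probability at least $1-2e^{-L}$.

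*Proof.* Let $f(x)$ be the success probability given $U=x$. The set $\{f\ge e^{-L}/2\}$ has probability at least $e^{-L}/2$. By Gaussian isoperimetry, $U$ is within distance $C\sqrt L$ of this set except with probability $e^{-L}$. The Cauchy–Schwarz inequality gives $f(x')^2\le f(x)\exp(|x-x'|^2/\tau)$. So $f(U)\ge\exp(-CL/\tau)$ outside the exceptional event, and the claim follows for large $C_0$. ∎

### 6.2 Proofs of Theorems 1 and 3

Fix any sequence of laws in $\mathcal U(c,\eta)$. With probability tending to one, neither sample runs out and the $s$ pairs are disjoint, so that $\|\Delta\|_F^2\le Cs\ell/n$. By Lemma 2 and (2), we may work in the linearized model. There the $Z_k$ are independent $N(0,\Sigma)$ vectors, and $(Z,W^1,\dots,W^K)$ is independent of $\Delta$.

Put $R^b=W^{b\prime}\Sigma W^b$. Then $\|R^b\|_2\le C$ and $R^b_{ii}\ge\kappa^{-1}$. The following statements hold in every fold with probability tending to one.

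(a) $|W^b_{kl}|+|R^b_{kl}|\le1/\ell$ for any two distinct endpoints $k,l$ of the $s$ pairs. Indeed, both matrices have squared Frobenius norm at most $Cp$, so the failure probability is at most $Cs^2\ell^2/p$.

(b) For all but $o(s)$ of the pairs $(i,j)=(i_t,j_t)$,

$$R^b_{ii}\le\rho_i+o(1),\qquad R^b_{jj}\le\rho_j+o(1),\qquad (W^{b\prime}\Delta W^b)_{ij}=\varsigma_t\delta_{ij}\{1+o(1)\}.$$

The first two claims follow from Definition 1 and $|A|\ge\eta p$. For the third, the pair itself contributes $\varsigma_t\delta_{ij}(1+W^b_{ij}W^b_{ji})$. The columns of $W^b$ have $\ell_1$ norm at most $C\sqrt p$, so the other pairs contribute at most $C(s/p)\sqrt{\ell/n}$ in expected absolute value.

(c) Uniformly in all indices, the fold average of $a_{\cdot ij}a_{\cdot kl}$ is $R^b_{ij}R^b_{kl}+R^b_{ik}R^b_{jl}+R^b_{il}R^b_{jk}+o(1)$. The fold average of $h_\Delta a_{\cdot ij}$ is $(W^{b\prime}\Delta W^b)_{ij}+o(n^{-1/2})$. Also $\max|a_{kij}|\le C\log(np)$ and $\max_k|h_\Delta(Z_k)|=o(1)$. These follow from Lemma 1, applied conditionally on $W^b$ and $\Delta$.

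Condition on $Z$, the $W^b$ and $\Delta$. The labels are now independent, with means $\sqrt v\,h_\Delta(Z_k)$ and variances $1+o(1)$. By (c),

$$
\mathbb ET_{ij}=\frac{\sqrt{vN_0}\;K^{-1}\sum_b(W^{b\prime}\Delta W^b)_{ij}}{[K^{-1}\sum_b\{R^b_{ii}R^b_{jj}+2(R^b_{ij})^2\}+o(1)]^{1/2}}+o(1). \tag{3}
$$

For the pairs in (b), this gives $\varsigma_t\mathbb ET_{i_tj_t}\ge\{c-o(1)\}\sqrt\ell$. For fixed $x>0$, Bernstein's inequality gives

$$\mathbb P(|T_{ij}-\mathbb ET_{ij}|>x\sqrt\ell)\le p^{-x^2/2+o(1)}. \tag{4}$$

The same bound holds for redrawn labels, so $q_\alpha\le\{2+o(1)\}\sqrt\ell$. If $r=0$, a single pair from (b) proves Theorem 1.

Let $r>0$. By (a) and (c), the variables $\varsigma_t(T_{i_tj_t}-\mathbb ET_{i_tj_t})$ have variances $1+o(1)$ and uniformly vanishing covariances. We use Proposition 2.1 of Chernozhukov, Chetverikov, and Kato (2017). Consider a normalized sum of $N$ independent centered vectors in $\mathbb R^s$, with entries bounded by $M\ge1$ and average variances of order one. The proposition shows that its maximum coordinate is within Kolmogorov distance $C\{M^2\log^7(sN)/N\}^{1/6}$ of the Gaussian analogue.

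Here $M=C\log(np)$ and $n\ge p^{2r+o(1)}$, so this distance vanishes. By Slepian's inequality, the maximum over the pairs in (b) is at least $\{\sqrt{2r}-o_P(1)\}\sqrt\ell$. Since $c+\sqrt{2r}>2$, Theorem 1 follows.

For Theorem 3, formula (3) with $W^b=I$ shows that $|\mathbb ET^0_{ij}|$ is at least $\sqrt\ell/C$ on $\Psi$ and is $o(1)$ elsewhere. By Chebyshev's inequality, each pair in (b) is selected with probability $1-o(1)$.

Choose $\gamma>0$ with $c'-\gamma>c_2$. Since $n\|W^{b\prime}\Delta W^b\|_F^2\le Cs\ell$, at most $Cs/\gamma^2$ pairs have $|\mathbb ET_{ij}|>\gamma\sqrt\ell$. Each such pair outside $\Psi$ passes the threshold for $T^0_{ij}$ with probability $o(1)$. By (4), the remaining pairs give at most $p^{2-(c'-\gamma)^2/2+o(1)}=o(s)$ expected selections. ∎

### 6.3 The Part of the Score That Cannot Be Learned

Fix $\varepsilon\in(0,1)$ and any sequence of finitely supported priors $\pi$ on $\mathcal C$. Set

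$$B=\lceil n/\ell\rceil,\qquad L=\sqrt B,\qquad \tau=1/\ell,\qquad \tau_0=(2\kappa)^{-1},\qquad \Sigma^\circ=\Sigma-\tau I .$$

By (C2), $s\ell^2=o(L)$ and $L/\tau^2=o(n)$.

Let $\mathcal R(t)\le\kappa^2p$ be the Bayes risk for estimating $\Sigma$ from $t$ observations under squared Frobenius loss. Let $n_*$ minimize $\mathcal R(t)+2\kappa^2pt/(\varepsilon n)$ over multiples $t\ge n$ of $B$, and put $N=n_*+B$. Then $n+B\le N\le(1+\varepsilon)n$, and for every positive multiple $k$ of $B$,

$$\mathcal R(n_*)-\mathcal R(n_*+k)\le2\kappa^2pk/(\varepsilon n). \tag{5}$$

Let $D$ denote $n_*$ observations from $N(0,\Sigma)$. Put $\bar\Sigma=\mathbb E(\Sigma\mid D)$ and $G(D)=\bar\Sigma^{-1}=(g_1,\dots,g_p)$. We measure the quality of a vector $w$ at coordinate $i$ by

$$Q_i(w)=2e_i'w-w'\Sigma w .$$

The first step shows that a small amount of side information cannot improve on $G$.

**Lemma 4.** Let $J$ satisfy $\mathcal I(\Sigma;J\mid D)=o(np)$. Let $w_1,\dots,w_p$ be functions of $(D,J)$ with norms at most $C$. Then

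$$p^{-1}\sum_i\mathbb E\{Q_i(w_i)-Q_i(g_i)\}_+\to0 .$$

*Proof.* Append to $J$ the $p$ bits $\iota_i=1\{Q_i(w_i)>Q_i(g_i)\}$. The information remains $o(np)$. By concavity and $\bar\Sigma g_i=e_i$,

$$\sum_i\{Q_i(w_i)-Q_i(g_i)\}_+\le2\langle M,\bar\Sigma-\Sigma\rangle,\qquad M=\sum_i\iota_i(w_i-g_i)g_i' .$$

Since $\|G\|_2\le\kappa$, we have $\|M\|_F\le C\sqrt p$. It therefore suffices to show that $H=\mathbb E(\Sigma\mid D,J)-\bar\Sigma$ satisfies $\mathbb E\|H\|_F^2=o(p)$.

Fix a small $\gamma>0$. Let $k\sim\gamma n$ be a multiple of $B$, let $\beta=\gamma k$, and let $S$ be the second moment matrix of $k$ new observations. Define

$$f(H)=2\langle H,\Sigma-\bar\Sigma\rangle-\|H\|_F^2,$$

and define $\hat f$ in the same way with $S$ in place of $\Sigma$. Let $\nu$ be the law of $H$ given $D$, let $\nu_\Sigma$ be its law given $(D,\Sigma)$, and let $d\hat\nu\propto e^{\beta\hat f}d\nu$.

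For fixed $H$ with $\|H\|_2\le\kappa$, the expectation of $e^{\beta(\hat f-f)}$ over $S$ is at most $e^{C\beta^2p/k}$. Apply the variational formula for relative entropy twice:

$$
\begin{aligned}
\mathbb E\int f\,d\hat\nu&\ge\mathbb E\Big\{\int\hat f\,d\hat\nu-\beta^{-1}\mathrm{KL}(\hat\nu\|\nu)\Big\}-C\gamma p\\
&\ge\mathbb E\Big\{\int\hat f\,d\nu_\Sigma-\beta^{-1}\mathrm{KL}(\nu_\Sigma\|\nu)\Big\}-C\gamma p\\
&\ge\mathbb E\|H\|_F^2-\beta^{-1}\mathcal I(\Sigma;J\mid D)-C\gamma p .
\end{aligned}
$$

Now $f(H)=\|\Sigma-\bar\Sigma\|_F^2-\|\Sigma-\bar\Sigma-H\|_F^2$, and $\hat\nu$ depends only on $n_*+k$ observations. So the left side is at most $\mathcal R(n_*)-\mathcal R(n_*+k)$, which is at most $C\gamma p$ by (5). Let $n\to\infty$ and then $\gamma\to0$. ∎

The side information will include slightly less noisy data. Suppose that $U$ consists of $n_*$ observations from $N(0,\Sigma-\tau'I)$ with $\tau'\le2\tau$, and that $D$ is obtained by adding independent $N(0,\tau'I)$ noise. Adding noise increases differential entropy. Hence

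$$
\mathcal I(\Sigma;U\mid D)=\mathcal I(\Sigma;U)-\mathcal I(\Sigma;D)\le\frac{n_*}2\,\mathbb E\log\frac{\det\Sigma}{\det(\Sigma-\tau'I)}\le C\tau np. \tag{6}
$$

The second step converts Lemma 4 into a statement with exponentially small failure probability. Let $V_i=V_i(\Sigma)$ be a median of $Q_i(g_i)$ given $\Sigma$. Given $\Sigma$, draw independently a sample $U$ of size $n_*$ from $N(0,\Sigma^\circ)$ and a sample $Y$ of size $B$ from $N(0,\Sigma^\circ-\tau_0I)$.

Compute $G(U+\sqrt\tau\xi)$ for $\lceil\exp(C_0L/\tau)\rceil$ independent standard Gaussian arrays $\xi$, and let $\mathcal L$ be the list of all resulting columns. Let $w_i$ maximize $Q_i$ over $\mathcal L$, and put

$$u_i=e_i-\Sigma^\circ w_i .$$

Let $u_i^*$ be drawn from the conditional law of $u_i$ given $(U,Y)$, using independent randomization. All these vectors have bounded norm. Call $(\Sigma,i)$ *$\gamma$-regular* if, given $\Sigma$, with probability at least $1-3e^{-L}$,

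$$V_i\le Q_i(w_i)\le V_i+\gamma,\qquad \max_{y\in\mathcal L}|u_i'y|\le\gamma, \tag{7}$$

and

$$|u_i'u_i^*|\le\gamma. \tag{8}$$

**Lemma 5.** Let $\Sigma\sim\pi$ and let $i$ be independent and uniform. Then $Q_i(g_i)\ge V_i-o_P(1)$. There is also a sequence $\gamma_n\to0$, with $\gamma_n\ge1/\ell$, such that $(\Sigma,i)$ is $\gamma_n$-regular with probability tending to one.

*Proof.* By Lemma 3,

$$\mathbb P\{Q_i(w_i)<V_i\mid\Sigma\}\le2e^{-L}. \tag{9}$$

Form $D$ by adding fresh noise to $U$. Let $J$ consist of $U$, the arrays used to build $\mathcal L$, and the positions of $w_1,\dots,w_p$ in $\mathcal L$. By (6), $\mathcal I(\Sigma;J\mid D)\le C\tau np+CpL/\tau=o(np)$. Lemma 4 and (9) prove the first claim.

Fix $\gamma\in(0,1)$ and suppose that $(\Sigma,i)$ is not $\gamma$-regular. By (9), with probability at least $e^{-L}$ we have $Q_i(w_i)\ge V_i$ while another inequality in (7) or (8) fails. Note that

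$$Q_i(w_i+ty)=Q_i(w_i)+2t\,y'(u_i-\tau w_i)-t^2y'\Sigma y .$$

So on this event, some vector

$$w+ty,\qquad w\in\mathcal L,\quad y\in\mathcal L\cup\{u_i^*\},\quad t\in\{0,\pm\gamma/C\},$$

has quality at least $V_i+\gamma^2/C$. Choosing one of these vectors uniformly is a randomized procedure based on $(U,Y)$ alone. It reaches that quality with probability at least $\exp(-CL/\tau)$.

Apply Lemma 3 again, starting from samples $(U^-,Y^-)$ whose covariances are smaller by a further $\tau I$. The best of $\exp(CL/\tau^2)$ runs has quality at least $V_i+\gamma^2/C$ with probability $1-o(1)$.

Do this for every $i$, and form $D$ by adding fresh noise to $U^-$. Let $J$ consist of $U^-$, $Y^-$, the independent randomization for the runs, and the $p$ indices of the best runs. Comparison with $N(0,I)$ bounds the information in $Y^-$ by $CBp$. Thus

$$\mathcal I(\Sigma;J\mid D)\le C\tau np+CBp+CpL/\tau^2=o(np).$$

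By Lemma 4, the probability that $(\Sigma,i)$ is not $\gamma$-regular and $Q_i(g_i)\le V_i$ tends to zero. Because $V_i$ is a median, this probability is at least half the probability that $(\Sigma,i)$ is not $\gamma$-regular. Let $\gamma$ decrease slowly with $n$. ∎

From now on, *regular* means $\gamma_n$-regular.

The third step passes from prediction to the observed sample. Given $\Sigma\sim\pi$, let $Z=(Z_1,\dots,Z_N)$ be a sample from $N(0,\Sigma^\circ)$, divided into $N/B\le2\ell$ blocks of size $B$. For each block $b$, construct $\mathcal L^b,w_i^b,u_i^b$ as above, taking $U$ to be the observations outside the block.

Put $\Omega^\circ=(\Sigma^\circ)^{-1}$. Define vectors $h_{ij},\tilde h_{ij}\in\mathbb R^N$ by setting, for $k$ in block $b$,

$$
h_{ij,k}=(\Omega^\circ Z_k)_i(\Omega^\circ Z_k)_j-\Omega^\circ_{ij},\qquad
\tilde h_{ij,k}=(w_i^{b\prime}Z_k)(w_j^{b\prime}Z_k)-w_i^{b\prime}\Sigma^\circ w_j^b .
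$$

Let $\mathcal E_{ij}$ be the event that $(\Sigma,i)$ and $(\Sigma,j)$ are regular and that (7) holds for both coordinates in every block.

**Lemma 6.** There is a sequence $\gamma_n'\to0$ such that, for all $i\ne j$ and every $a\in\mathbb R^N$ that is a function of $Z$ and independent randomization,

$$\mathbb P\big\{\mathcal E_{ij},\ |\langle a,h_{ij}-\tilde h_{ij}\rangle|>\gamma'_n\sqrt N|a|\big\}\le e^{-s\ell^2}.$$

*Proof.* Fix $\gamma>0$ and one block. Drop the superscript $b$, restrict the vectors to this block, and let $\mathcal E$ be the event defined as $\mathcal E_{ij}$ but for this block alone. It depends only on $(\Sigma,\mathcal L)$. We show that for every unit vector $a\in\mathbb R^B$ depending on $Z$ and independent randomization,

$$\mathbb P\{\mathcal E,\ \langle a,h_{ij}-\tilde h_{ij}\rangle>2\gamma\sqrt B/\tau_0\}\le e^{-c_\gamma L} \tag{10}$$

with $c_\gamma>0$. The lemma then follows from a union bound over blocks and signs, the Cauchy–Schwarz inequality, and $s\ell^2=o(L)$, on letting $\gamma$ decrease slowly.

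Within the block, write $Z_k=Y_k+\sqrt{\tau_0}\,\xi_k$, where the $\xi_k$ are standard Gaussian and independent of $(\Sigma,\mathcal L,U,Y)$. Put

$$M=e_ie_j'-\Sigma^\circ w_iw_j'\Sigma^\circ=u_ie_j'+\Sigma^\circ w_iu_j',\qquad \zeta_k=\xi_k'M\xi_k-\operatorname{tr}M .$$

Given $(\Sigma,\mathcal L,Z)$, the law of $\xi_k$ is $N(\sqrt{\tau_0}\,\Omega^\circ Z_k,\ I-\tau_0\Omega^\circ)$. Consequently

$$\mathbb E(\zeta\mid\Sigma,\mathcal L,Z)=\tau_0(h_{ij}-\tilde h_{ij}). \tag{11}$$

Draw $q$ conditionally independent copies of $(\Sigma,\mathcal L)$ given $(U,Y)$, independently of $\xi$ and of the randomization in $a$. All copies share the same $Z$, $\xi$ and $a$. By Jensen's inequality,

$$\mathbb P(\mathcal E,\langle a,\zeta\rangle>\gamma\sqrt B)^q\le\mathbb P(\text{all copies lie in }\mathcal E,\ |\bar\zeta|>\gamma\sqrt B),$$

where a bar denotes the average over the copies.

By (8), apart from an event of probability at most $6q^2e^{-L}$, the vectors $u_i$ from distinct copies in $\mathcal E$ have inner products at most $\gamma_n$ in absolute value, and the same holds for $u_j$. The second expression for $M$ then gives $\|\bar M\|_F^2\le C(q^{-1}+\gamma_n)$.

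Since $\bar M$ is independent of $\xi$, Lemma 1 with $x=L$ gives $|\bar\zeta|^2\le CB\|\bar M\|_F^2$ except with probability $2e^{-L}$. For a large enough constant $q=q(\gamma)$, we obtain

$$\mathbb P(\mathcal E,\langle a,\zeta\rangle>\gamma\sqrt B)\le(8q^2e^{-L})^{1/q}.$$

Because $\mathbb E|\zeta|^2\le CB$, it follows that

$$\mathbb E\{1_{\mathcal E}(\langle a,\zeta\rangle-\gamma\sqrt B)_+\}\le C\sqrt B\,e^{-L/(2q)}.$$

By conditional Jensen's inequality, the same bound holds with $\zeta$ replaced by the right side of (11). Markov's inequality gives (10). ∎

### 6.4 One Changed Entry

We keep the notation of Section 6.3. The accuracy $o(1/s)$ in the next lemma will allow the $s$ entries to be added one at a time.

**Lemma 7.** Let $\pi'\le pC^s\pi$ be a prior. Suppose that each $\Sigma$ in its support has a set $A(\Sigma)$ of at least $\eta p$ regular coordinates with $V_i\le V_*$. Let $0<\delta=O(\sqrt{\ell/n})$ satisfy $\delta\sqrt{vN}\,V_*\le\mu_0\sqrt\ell$, where $V_*$ and $\mu_0$ are positive constants.

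Draw $\Sigma\sim\pi'$, a uniform pair $(i,j)$ of distinct elements of $A(\Sigma)$, and a uniform sign $\varsigma$. Let $P_1$ and $P_0$ be the laws of $N$ labelled observations with pooled covariance $\Sigma^\circ$, and with $\Delta=\varsigma\delta E_{ij}$ and $\Delta=0$ respectively. Uniformly in $\pi'$:

(i) If $\mu_0<c_1$, then $\mathrm{TV}(P_0,P_1)=o(1/s)$.

(ii) If $\mu_0<c_2$, then for data from $P_1$, every estimator $\hat F$ with at most $s\ell$ elements contains $i$ with probability $o(1)$.

*Proof.* Choose constant multiples $\mu<T$ of $\sqrt\ell$ with $\mu>\mu_0\sqrt\ell$ and $\mu\ge T/2$. In (i), take $T=2\sqrt\ell$ and $\mu<c_1\sqrt\ell$, which is possible because $c_1>1$. In (ii), take $T<c_2\sqrt\ell$.

By Lemma 2, passing to the linearized model costs $O(\ell/\sqrt n)=o(1/s)$. Let $\vartheta$ collect $\Sigma$, the lists $\mathcal L^b$, the pair and the sign. The law of $(\vartheta,Z)$ is now the same under both hypotheses. Given $(\vartheta,Z)$, the likelihood ratio of the labels is

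$$\Lambda=\prod_k(1+d_kx_k),\qquad x_k=[\varsigma\sqrt v\,\delta h_{ij,k}].$$

Put $y=\varsigma\sqrt v\,\delta\tilde h_{ij}$ and $\sigma=|y|$. Write $\mathbb E_0$ and $\mathrm{Cov}_0$ for integration over independent labels with law (1).

*Step 1: good configurations.* For ordered pairs $f=(i,j)$ and $f'=(k,l)$, let $\Gamma_{ff'}=\Omega^\circ_{ik}\Omega^\circ_{jl}+\Omega^\circ_{il}\Omega^\circ_{jk}$. Then $\|\Gamma\|_2\le C$. Call $(\vartheta,Z)$ *good* if $\mathcal E_{ij}$ holds and

$$\sigma\le\mu,\qquad \langle x,y\rangle=\sigma^2+o(\ell),\qquad \max_k(|x_k|+|y_k|)\le C\delta\log(np), \tag{12}$$

$$\max_{f,f'}|N^{-1}\langle h_f,h_{f'}\rangle-\Gamma_{ff'}|\le C\sqrt{\ell/n}. \tag{13}$$

On this event the truncation in $x$ is inactive, and $|x|^2\le C\ell$. We claim that, for a suitable fixed $o(\ell)$ term, the bad event has probability at most $p^{-1+o(1)}$ given any $\Sigma$ in the support of $\pi'$.

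The event $\mathcal E_{ij}$ fails with probability at most $C\ell e^{-L}$. Each $w_i^b$ has at most $C\ell^2$ entries larger than $\gamma_n$ in absolute value. So $|e_j'w_i^b|\le\gamma_n$ in all blocks, except with probability $C\ell^3/p$. In a block where this inequality and (7) hold, we have

$$e_i'w_i^b=V_i+o(1),\qquad w_i^{b\prime}\Sigma^\circ w_i^b=V_i+o(1),$$

and likewise for $j$. Moreover, $w_i^{b\prime}\Sigma^\circ w_j^b$ and $e_i'w_j^b$ are $o(1)$.

The observations in block $b$ are independent of $\mathcal L^b$ given $\Sigma$. By Isserlis' formula, $\tilde h_{ij,k}^2$ and $h_{ij,k}\tilde h_{ij,k}$ then both have conditional mean $V_iV_j+o(1)$. Lemma 1, applied block by block, gives (12). Applied to the whole sample, it gives (13). This proves the claim.

*Step 2: two posterior draws.* Let $\vartheta$ and $\vartheta^*$ be conditionally independent draws given $Z$. A star marks quantities belonging to the second. The vectors $x^*$ and $y^*$ are functions of $Z$ and independent randomization. Apply Lemma 6 to each draw, using $\pi'\le pC^s\pi$ and a union bound over $(i,j)$. Apart from an event of probability at most $p^3C^se^{-s\ell^2}$, two good draws satisfy

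$$\langle x,y^*\rangle,\ \langle y,x^*\rangle,\ \langle y,y^*\rangle\ =\ \langle x,x^*\rangle+o(\ell). \tag{14}$$

For good draws, $\mathbb E_0\Lambda\Lambda^*\le p^C$. The exceptional event is therefore negligible in all second moments below, and we omit it.

Call two good draws *close* if $|\langle x,x^*\rangle|>1$, and *far* otherwise. Suppose that $k_0$ pairs $f$ satisfy $\sqrt v\,\delta|\langle h_f,x^*\rangle|>1$. Bounding the spectral norm of their Gram matrix by (13) gives

$$k_0\le C\ell^2(1+k_0\sqrt{\ell/n}).$$

Since $\ell^5=o(n)$, this implies $k_0\le C\ell^2$. Therefore

$$\mathbb P(\text{close})\le C\ell^2/p^2. \tag{15}$$

Next let $\mathcal K$ be the $N\times N$ average of $h_fh_f'$ over the pairs $f$ in $A(\Sigma)$. Its largest diagonal entry has mean at most $C\log^2(np)$. Each off-diagonal entry has second moment at most $Cp^{-4}\|\Gamma\|_F^2\le Cp^{-2}$. Hence $\mathbb E\|\mathcal K\|_2\le C\{\log^2(np)+n/p\}$, and by (2),

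$$\mathbb E\{\langle x,x^*\rangle^2+\langle x,y^*\rangle^2;\ \text{both good}\}\le C\ell\delta^2\,\mathbb E\|\mathcal K\|_2=o(s^{-2}). \tag{16}$$

*Step 3: truncation.* For a good draw, put $\chi=1$ if $\sigma\le T/2$, and otherwise

$$\chi=\{1+\exp(\langle d,y\rangle-T\sigma)\}^{-1}.$$

Set $\Lambda_1=\Lambda\chi$ and $\Lambda_2=\Lambda(1-\chi)$. For vectors $a,a^*,z$ with entries $o(1)$ and squared norms $O(\ell)$, Taylor expansion gives

$$
\mathbb E_0\Big\{e^{\langle d,z\rangle}\prod_k(1+d_ka_k)(1+d_ka_k^*)\Big\}\le\exp\{\langle a,a^*\rangle+\langle z,a+a^*\rangle+\tfrac12|z|^2+o(\ell)\}. \tag{17}
$$

When $\sigma>T/2$, use $1-\chi\le\exp\{t(\langle d,y\rangle-T\sigma)\}$ with $t=(T-\sigma)/\sigma\in[0,1]$. Together with (12) and (17), this gives

$$\mathbb E_0\Lambda_2\le\varrho\,p^{o(1)},\qquad \varrho=\exp\{-(T-\mu)^2/2\}. \tag{18}$$

Next use $\chi\le\exp\{-t(\langle d,y\rangle-T\sigma)\}$ with $t=\{1-T/(2\sigma)\}_+$. By (12), (14) and (17), any two good draws satisfy

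$$
\log\mathbb E_0\Lambda_1\Lambda_1^*\le\tfrac12|(1-t)y+(1-t^*)y^*|^2-\tfrac12(\sigma^2+\sigma^{*2})+T(t\sigma+t^*\sigma^*)+o(\ell).
$$

The right side is at most $\psi(\sigma)+\psi(\sigma^*)+o(\ell)$, where

$$\psi(\sigma)=\begin{cases}\sigma^2/2,&\sigma\le T/2,\\ T^2/4-(T-\sigma)^2/2,&T/2\le\sigma\le T.\end{cases}$$

This function is increasing, so

$$\mathbb E_0\Lambda_1\Lambda_1^*\le e^{T^2/2}\varrho^2p^{o(1)}. \tag{19}$$

*Step 4: far draws.* For far draws, all inner products in (14) are $o(\ell)$. We expand $\mathrm{Cov}_0(\Lambda_1,\Lambda_1^*)$ using $\Lambda_1=\Lambda-\Lambda_2$. First,

$$\mathrm{Cov}_0(\Lambda,\Lambda^*)=\prod_k(1+x_kx_k^*)-1\le\langle x,x^*\rangle+\langle x,x^*\rangle^2 .$$

The linear term averages to zero over $\varsigma$, since reversing that sign preserves all the events defined above. Second, the argument for (18) gives

$$\mathrm{Cov}_0(\Lambda_2,\Lambda_2^*)\le\mathbb E_0\Lambda_2\Lambda_2^*\le\varrho^2p^{o(1)}.$$

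For the cross term, we may assume $\sigma^*>T/2$. Let $\Lambda(t)=\prod_k(1+td_kx_k)$ for $0\le t\le1$, and put $\beta_k=|x_k|+|x_k^*|+|y_k^*|$. Then

$$\frac{d}{dt}\mathbb E_0\{\Lambda(t)\Lambda_2^*\}=\sum_kx_k\,\mathbb E_0\Big\{d_k\Lambda_2^*\prod_{l\ne k}(1+td_lx_l)\Big\}.$$

In the $k$th term, replace $d_k$ by an independent copy $\tilde d_k$. This multiplies $\Lambda_2^*$ by

$$1+(\tilde d_k-d_k)(x_k^*+\chi^*y_k^*)+O(\beta_k^2).$$

Integrate over $\tilde d_k$ and restore the missing factor $1+td_kx_k=1+O(\beta_k)$. The derivative becomes

$$\mathbb E_0\Big[\Lambda(t)\Lambda_2^*\Big\{\langle x,x^*\rangle+\chi^*\langle x,y^*\rangle+O\Big(\sum_k\beta_k^3\Big)\Big\}\Big].$$

As in (18), $\mathbb E_0\{\Lambda(t)\Lambda_2^*\}\le\varrho p^{o(1)}$. Also $\sum_k\beta_k^3\le C\ell\delta\log(np)=o(1/s)$ by (2). Integration over $t$ gives

$$|\mathrm{Cov}_0(\Lambda,\Lambda_2^*)|\le\{|\langle x,x^*\rangle|+|\langle x,y^*\rangle|+o(1/s)\}\,\varrho p^{o(1)}.$$

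The other cross term is symmetric. Combining these bounds with (16),

$$\mathbb E\{\mathrm{Cov}_0(\Lambda_1,\Lambda_1^*);\ \text{far}\}\le o(s^{-2})+(\varrho^2+\varrho/s)\,p^{o(1)}. \tag{20}$$

*Step 5: conclusion.* Let $\bar\Lambda$ and $\bar\Lambda_1$ be the averages of $\Lambda$ and of $\Lambda_11_{\rm good}$ over $\vartheta$ given $Z$. Then $\bar\Lambda$ is the likelihood ratio of the data, $\bar\Lambda\ge\bar\Lambda_1$, and $\mathbb E_0\bar\Lambda=1$.

In (i), $\varrho=p^{-a}$ for some $a>r$, and $e^{T^2/2}=p^2$. By (15), (19) and (20), $\mathbb E\,\mathrm{Var}_0(\bar\Lambda_1)=o(s^{-2})$. By Step 1 and (18), $1-\mathbb E\mathbb E_0\bar\Lambda_1=o(1/s)$. Hence

$$\mathbb E\mathbb E_0|\bar\Lambda-1|\le2(1-\mathbb E\mathbb E_0\bar\Lambda_1)+\{\mathbb E\,\mathrm{Var}_0(\bar\Lambda_1)\}^{1/2}=o(1/s).$$

In (ii), let $\bar\Lambda_{1k}$ be the average of $\Lambda_11_{\rm good}1\{i=k\}$ given $Z$. Step 1, (18) and the Cauchy–Schwarz inequality give

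$$\mathbb P(i\in\hat F)\le o(1)+\Big\{s\ell\sum_k\mathbb E\mathbb E_0\bar\Lambda_{1k}^2\Big\}^{1/2}.$$

The sum equals $\mathbb E(\mathbb E_0\Lambda_1\Lambda_1^*;\ i=i^*,\ \text{both good})$. Far draws contribute at most $C/p$, because for them $\mathbb E_0\Lambda\Lambda^*\le e$. Close draws contribute at most $p^{-2+o(1)}e^{T^2/2}$, by (15) and (19). Since $T^2/(2\ell)<2-r$, both contributions are $o\{1/(s\ell)\}$. ∎

### 6.5 Proofs of Theorems 2 and 4

*A least favorable prior.* Suppose that $\rho$ is not learnable from $(1+\varepsilon)n$ observations. By a diagonal argument, there are $\eta_0\in(0,1)$ and a subsequence along which the minimax risk for the loss

$$p^{-1}\#\{i:w_i'\Sigma w_i>\rho_i(\Sigma)+\eta_0\}$$

exceeds $\eta_0$.

We use the minimax theorem in the following form (Le Cam 1986, chap. 2). For a dominated experiment, a compact metric action space and a bounded lower semicontinuous loss, the minimax risk over randomized rules is the supremum of the Bayes risks of finitely supported priors. These conditions hold here. So some finitely supported $\pi$ has Bayes risk above $\eta_0$.

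Put $\eta_1=\eta_0/\{4(\kappa+1)\}$. Apply Section 6.3 to $\pi$, with $\varepsilon$ replaced by $\min(\varepsilon,\eta_1/2)$. Dividing each column of $G$ by its diagonal entry gives a predictor. Its error $R_i$ at coordinate $i$ satisfies

$$Q_i(g_i)\le\max_t(2t-t^2R_i)=1/R_i .$$

For uniform $i$, the event $R_i>\rho_i+\eta_0$ has probability above $\eta_0$. By Lemma 5, with probability at least $\eta_0/2$, the pair $(\Sigma,i)$ is regular and $V_i\le1/(\rho_i+\eta_0/2)$.

Round $\rho_i$ up to a multiple of $\eta_0/4$ and pass to a further subsequence. We obtain constants $\rho_*,\eta>0$ and a set of matrices of $\pi$-probability at least $\eta$. Each of these matrices has a set $A(\Sigma)$ of $\lceil\eta p\rceil$ regular coordinates with

$$\rho_i\le\rho_*,\qquad V_i\le V_*:=1/(\rho_*+\eta_0/4).$$

Note that $\rho_*V_*\le1-\eta_1$. Let $\pi_1$ be $\pi$ conditioned on this set of matrices.

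For $k=1$ in Theorem 2 and $k=2$ in Theorem 4, set

$$c=(1+\eta_1/2)c_k,\qquad \delta_{ij}=\delta=c\rho_*\sqrt{\ell/m}.$$

After decreasing $\eta$ if necessary, the alternatives defined by $\Sigma$, $A(\Sigma)$ and $\delta$ belong to $\mathcal U(c,\eta)$. Moreover,

$$\delta\sqrt{vN}\,V_*/\sqrt\ell\le c_k(1+\eta_1/2)^{3/2}(1-\eta_1)<c_k ,$$

as Lemma 7 requires. Since $N-n\ge B$, a labelled sample of size $N$ contains at least $n_1$ and $n_2$ observations from the two populations with probability tending to one. It suffices to prove the lower bounds for this sample, averaged over $\pi_1$.

*Adding entries one at a time.* Let $P^{(t)}$ be the law of the data when only the first $t$ entries of $\Delta$ are present. Let $S$ record the first $t-1$ signed pairs, and let $\Delta_S$ be their contribution to $\Delta$.

There are at most $(2p^2)^{t-1}$ values of $S$, and each has probability at most $(C/p^2)^{t-1}$ given $\Sigma$. Values with marginal probability below $p^{-1}(2p^2)^{-(t-1)}$ have total probability at most $1/p$. For every other value,

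$$\pi':=\pi_1(\cdot\mid S)\le pC^s\pi .$$

Given such an $S$, take the data in Lemma 7 and add to observation $k$ independent noise with law

$$N(0,\ \tau I+\sqrt v\,d_k\Delta_S).$$

This is a valid covariance matrix, because $\|\Delta_S\|_2\le s\delta=o(\tau)$. The operation does not use $\Sigma$. It sends $P_0$ and $P_1$ to the conditional versions of $P^{(t-1)}$ and $P^{(t)}$ given $S$. By Lemma 7(i),

$$\mathrm{TV}(P^{(0)},P^{(s)})\le\sum_{t=1}^s\mathrm{TV}(P^{(t-1)},P^{(t)})\le s\{o(1/s)+1/p\}\to0 .$$

This proves Theorem 2. The same reduction with $t=s$, together with Lemma 7(ii), gives $\mathbb P(i_s\in\hat F)\to0$. By symmetry, $\mathbb E|\hat F\cap F|\le2s\,\mathbb P(i_s\in\hat F)=o(s)$. This proves Theorem 4. ∎

### 6.6 Proof of Proposition 1

(i) Project $\hat\Omega$ in Frobenius norm onto the convex set of symmetric matrices with spectrum in $[\kappa^{-1},\kappa]$. Then divide each column by its diagonal entry. The result is a predictor whose $i$th column is within $o_P(1)$ of $\Omega e_i/\omega_{ii}$ for uniform $i$. The latter vector has error $1/\omega_{ii}$.

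(ii) Give the eigenvectors the Haar prior, and let $\bar\sigma=p^{-1}\operatorname{tr}\Sigma$. Then $\sigma_{ii}=\bar\sigma+o_P(1)$. The posterior mean $\bar\Sigma$ has trace $p\bar\sigma$ and commutes with all orthogonal maps that fix the observations. So it has an eigenvalue of multiplicity at least $p-2n$, and $p/\operatorname{tr}\bar\Sigma^{-1}=\bar\sigma+o(1)$. Every learner satisfies

$$\frac1p\sum_i\mathbb E(\hat w_i'\Sigma\hat w_i)\ge\mathbb E\,\frac1p\sum_i\frac1{(\bar\Sigma^{-1})_{ii}}\ge\mathbb E\frac p{\operatorname{tr}\bar\Sigma^{-1}}=\bar\sigma+o(1).$$

The errors are bounded, so $\theta\sigma_{ii}$ is not learnable.

(iii) This is the standard ridge calculation; see Dicker (2016). With $N$ observations, let $X$ be the design matrix, $t=k/a^2$, and $M=(X'X+tI)^{-1}$. Let $\beta$ be a row of $\Theta$ and $\hat\beta$ its ridge estimator with penalty $t$. By rotation invariance and concentration of quadratic forms, uniformly in $|\beta|\le a$,

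$$|\hat\beta-\beta|^2=t^2|\beta|^2k^{-1}\operatorname{tr}M^2+\operatorname{tr}(MX'XM)+o_P(1)\le\operatorname{tr}M+o_P(1).$$

By the Marchenko–Pastur law, $1+\operatorname{tr}M$ converges to the root $\rho^*$ computed with $\lim k/N$ in place of $\varphi$. The matrix of ridge estimates has bounded spectral norm with probability tending to one; otherwise use $W=I$. Taking $w_i=e_i$ on the first $k$ coordinates proves the first claim, by continuity of $\rho^*$.

For the second claim, give $\Theta$ independent $N(0,a_1^2/k)$ entries with $a_1<a$. Then $\Sigma\in\mathcal C$ with probability tending to one. The posterior rows are independent with covariance $M$, now computed with $t=k/a_1^2$. For $w=(w_x,w_y)$ with some entry of $w_y$ equal to one,

$$\mathbb E(w'\Sigma w\mid\text{data})=\mathbb E(|w_x+\Theta'w_y|^2\mid\text{data})+|w_y|^2\ge1+\operatorname{tr}M .$$

The errors of predictors are at most $C(1+\|\Theta\|_2^2)$, so they are uniformly integrable. Taking $a_1$ close to $a$ and $\varepsilon$ small rules out every $\rho<\rho^*$. ∎
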